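# Sparse Regression Ensembles from a Single Least-Squares Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Rätsch, Demiriz and Bennett (2002): linear programming regression over an infinite, compact hypothesis set has an optimal ensemble of finitely many hypotheses. The loss is first absorbed into the hypothesis set. The targets are then fitted by least squares, with the number of terms fixed in advance and the total weight bounded by the dual optimal value. One exchange of a term shows that the fit is exact. This yields at once an optimal ensemble of at most $N-1$ hypotheses for $N$ training points, a dual subproblem of the same size with the same value, and the absence of a duality gap. The only facts used are that a continuous function attains its extrema on a compact set and that $m+1$ vectors in dimension $m$ are dependent. We also determine how far compactness can be relaxed.

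**Keywords:** Boosting, Regression, Sparseness, Duality, Semi-Infinite Programming

## 1. Introduction

Boosting methods for regression predict with a function

$$f(\mathbf x)=b+\sum_{t=1}^T\alpha_t h_t(\mathbf x),$$

whose terms $h_t$ are drawn from a hypothesis set $\mathcal H$ by a base learner. Real-valued hypotheses can behave in infinitely many ways even on a finite sample. It is therefore conceivable that every ensemble can be improved by a longer one.

Rätsch, Demiriz and Bennett (2002), cited below as RDB, ruled this out for the $\ell_1$-regularized $\varepsilon$-insensitive loss. Their dual problem is a semi-infinite linear program (SILP) with one constraint per hypothesis. They show that $N$ of these constraints determine its value (their Corollary 4), and that a finite ensemble attains this value (their Corollary 6). Both results are deduced from general theorems quoted from Hettich and Kortanek (1993).

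We prove both conclusions from first principles. Section 2 reviews earlier proofs and the ideas we borrow. Section 3 contains the whole argument, in Lemma 1 and Theorem 2. The remaining sections check that no strength has been lost. Section 4 recovers the general reduction theorem that RDB quote and gives the exact condition on $\mathcal H$. Section 5 shows that the bound $N-1$ is sharp and that some condition on $\mathcal H$ is needed. Table I collects the notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $n,\ N$ | index and number of training points |
| $\mathbf y$ | vector of targets in $\mathbb R^N$ |
| $\mathcal H,\ S$ | hypothesis set and a subset of it |
| $\alpha_t,\ b,\ \varepsilon$ | weights, bias, tube size |
| $C,\ \nu$ | regularization and tube parameters, both positive |
| $\mathbf 1,\ \mathbf e_n$ | all-ones vector, $n$-th unit vector |
| $\pi$ | orthogonal projection onto $\mathbf 1^\perp$ |

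## 2. Previous Approaches

We outline the three routes to the theorem that we know, and what each relies on.

### 2.1. Semi-Infinite Programming

The reduction to finitely many constraints goes back to John (1948), who combines separation with Carathéodory's theorem. Ben-Tal et al. (1979) and Borwein (1981) obtain it from Helly-type theorems under Slater-type conditions. This is the kind of result RDB apply. It concerns the dual problem, so they need a further duality theorem to obtain the ensemble.

### 2.2. Representer Theorems

Rosset et al. (2007) and Bach (2017) optimize over measures on $\mathcal H$ and shrink the support by Carathéodory's theorem. Boyer et al. (2019) study faces of convex sets instead. They trace the subject back to Zuhovickii, and their count already includes the saving due to an unpenalized term such as the bias.

On this route the sparseness step is short. Existence and duality are separate steps, resting on weak-$*$ compactness and Fenchel duality (cf. Flinth et al., 2019, Proposition 2.2).

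### 2.3. Nearest-Point Arguments

The most elementary route stays in finite dimensions (e.g. Glashoff & Gustafson, 1983). One proves Carathéodory's theorem by repeated elimination, shows that the cone generated by the constraints is closed, separates a point from this cone, and turns the separating vector into a feasible point. For finitely many constraints, Dax (1997) and Kager (2022) give short nearest-point proofs of Farkas' lemma, and Ambrus (2013) derives duality from polarity. Even there, as Kager explains, closedness needs an argument of its own.

Our proof belongs to this family, and its individual moves are classical:

- The statement of Lemma 1 is a known consequence of the bipolar and Carathéodory theorems.
- Its proof uses one step of Carathéodory's elimination and one step of the method of Frank and Wolfe (1956).
- Taking a nearest simplex and replacing an unused vertex is the idea behind Wolfe's (1976) algorithm and Bárány's (1982) proof of the colorful Carathéodory theorem. Bárány's is the closest earlier argument we know.
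- Treating errors as extra dictionary elements is common in sparse recovery (e.g. Wright & Ma, 2010), and the $\nu$-tube loss is known to be a norm (e.g. Malandii & Uryasev, 2022).

The simplification comes from fixing both the number of terms and the weight budget before minimizing. The search space is then compact by definition, and one minimizer settles existence, sparseness and duality together. No hull or cone has to be proved closed. There is no induction, Slater point, conjugate loss or space of measures, and not even finite linear programming duality is used.

## 3. Linear Programs for Regression

We state the primal and dual problems, put all dual inequalities into one form, and prove the theorem.

### 3.1. The Primal Problem

Only values on the sample matter. We therefore identify a hypothesis $h$ with $\mathbf h=(h(\mathbf x_1),\dots,h(\mathbf x_N))$, and $\mathcal H$ with a subset of $\mathbb R^N$. An *ensemble over* $S\subseteq\mathcal H$ is a finite expansion $\mathbf f=b\mathbf 1+\sum_t\alpha_t\mathbf h_t$ with $b\in\mathbb R$, $\alpha_t\ge0$ and $\mathbf h_t\in S$. Its cost at tube size $\varepsilon\ge0$ is

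$$R(\mathbf f,\varepsilon)=\sum_t\alpha_t+\frac CN\sum_{n=1}^N|y_n-f_n|_\varepsilon+C\nu\varepsilon,\qquad |r|_\varepsilon:=\max(0,|r|-\varepsilon).\tag{1}$$

Let $\Omega_P(S)$ be the infimum of this cost. This is problem (7) of RDB with the slack variables eliminated.

### 3.2. The Dual Problem

Put $\mathcal P=\{\mathbf p\in\mathbf 1^\perp:\ \|\mathbf p\|_\infty\le C/N,\ \|\mathbf p\|_1\le C\nu\}$ and

$$\Omega_D(S)=\max\{\langle\mathbf y,\mathbf p\rangle:\ \mathbf p\in\mathcal P,\ \langle\mathbf h,\mathbf p\rangle\le1\ \text{ for all }\mathbf h\in S\}.\tag{2}$$

The feasible set is compact and contains $\mathbf 0$, so the maximum exists. RDB write $\mathbf p=\mathbf d-\mathbf d^*$ with $\mathbf d,\mathbf d^*\ge\mathbf 0$. Taking positive and negative parts shows that the two forms have the same value.

Let $\mathbf p$ be feasible in (2), let $\mathbf f$ be an ensemble over $S$, and put $\mathbf r=\mathbf y-\mathbf f$. Then

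$$\langle\mathbf y,\mathbf p\rangle=\sum_t\alpha_t\langle\mathbf h_t,\mathbf p\rangle+\langle\mathbf r,\mathbf p\rangle\le\sum_t\alpha_t+\sum_n|p_n|\,\big(|r_n|_\varepsilon+\varepsilon\big)\le R(\mathbf f,\varepsilon).\tag{3}$$

### 3.3. Errors as Hypotheses

Let $\mathcal E$ be the finite set consisting of $\mathbf 0$, the *spikes* $\pm\frac NC\mathbf e_n$, and the *tube vectors* $\frac1{C\nu}\boldsymbol\sigma$ with $\boldsymbol\sigma\in\{\pm1\}^N$. The two norm bounds in $\mathcal P$ say exactly that $\langle\mathbf a,\mathbf p\rangle\le1$ for all $\mathbf a\in\mathcal E$. Hence

$$\Omega_D(\mathcal H)=\max\{\langle\mathbf y,\mathbf p\rangle:\ \mathbf p\in\mathbf 1^\perp,\ \langle\mathbf a,\mathbf p\rangle\le1\ \text{ for all }\mathbf a\in\mathcal H\cup\mathcal E\}.\tag{4}$$

### 3.4. Finite Solutions for Infinite Hypothesis Sets

We first treat a generic problem of the form (4).

**Lemma 1 (Exact fit within the dual budget).** *Let $V$ be a Euclidean space of dimension $m$, let $K\subset V$ be compact with $\mathbf 0\in K$, and let $\mathbf y\in V$. Suppose that*

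$$v=\sup\{\langle\mathbf y,\mathbf p\rangle:\ \mathbf p\in V,\ \langle\mathbf a,\mathbf p\rangle\le1\ \text{ for all }\mathbf a\in K\}$$

*is finite. Then $\mathbf y=\sum_{i=1}^m\alpha_i\mathbf a_i$ for some $\mathbf a_i\in K$ and $\alpha_i\ge0$ with $\sum_i\alpha_i\le v$.*

*Proof.* Note that $v\ge0$. Call a sum of $m+1$ terms $\mathbf z=\sum_{i=0}^m\alpha_i\mathbf a_i$ *admissible* if $\mathbf a_i\in K$, $\alpha_i\ge0$ and $\sum_i\alpha_i\le v$. These parameters range over a nonempty compact set, so we can choose an admissible $\mathbf z$ nearest to $\mathbf y$. Put $\mathbf p=\mathbf y-\mathbf z$.

*Free one term.* There is a nontrivial relation $\sum_{i=0}^mc_i\mathbf a_i=\mathbf 0$. Choose its sign so that $\sum_ic_i\ge0$; then some $c_i$ is positive. Replace each $\alpha_i$ by $\alpha_i-\tau c_i$, where $\tau=\min\{\alpha_i/c_i:c_i>0\}$. The sum stays admissible, $\mathbf z$ is unchanged, and one weight becomes zero. So $\mathbf z$ needs only $m$ terms.

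*Use the free term.* Let $\mathbf a\in K$ maximize $\langle\mathbf a,\mathbf p\rangle$. The maximum is nonnegative because $\mathbf 0\in K$. For every $s>\langle\mathbf a,\mathbf p\rangle$, the point $\mathbf p/s$ is feasible in the definition of $v$, so $\langle\mathbf y,\mathbf p\rangle\le vs$. Hence

$$\langle\mathbf y,\mathbf p\rangle\le\langle v\mathbf a,\mathbf p\rangle.$$

Since one term is free, $(1-t)\mathbf z+tv\mathbf a$ is admissible for $0\le t\le1$. Its squared distance from $\mathbf y$ is $\|\mathbf p\|_2^2-2t\langle v\mathbf a-\mathbf z,\mathbf p\rangle+O(t^2)$, so the choice of $\mathbf z$ forces

$$\langle v\mathbf a,\mathbf p\rangle\le\langle\mathbf z,\mathbf p\rangle.$$

Together these give $\|\mathbf p\|_2^2=\langle\mathbf y-\mathbf z,\mathbf p\rangle\le0$. Thus $\mathbf y=\mathbf z$. $\square$

It remains to read this exact fit as an ensemble plus its errors.

**Theorem 2 (Finite optimal ensembles).** *Let $\mathcal H\subset\mathbb R^N$ be compact. Then there are a set $S\subseteq\mathcal H$ with $|S|\le N-1$, an ensemble $\mathbf f$ over $S$, and $\varepsilon\ge0$ such that*

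$$R(\mathbf f,\varepsilon)=\Omega_P(\mathcal H)=\Omega_D(\mathcal H)=\Omega_D(S).$$

*Proof.* Apply Lemma 1 in $V=\mathbf 1^\perp$ to $K=\pi(\mathcal H\cup\mathcal E)$ and $\pi\mathbf y$. The projection preserves scalar products with elements of $V$, so $v=\Omega_D(\mathcal H)$ by (4). Hence, for some $b\in\mathbb R$,

$$\mathbf y=b\mathbf 1+\sum_{i=1}^{N-1}\alpha_i\mathbf a_i,\qquad\mathbf a_i\in\mathcal H\cup\mathcal E,\quad\alpha_i\ge0,\quad\sum_i\alpha_i\le\Omega_D(\mathcal H).\tag{5}$$

Let $S$ consist of the $\mathbf a_i$ that lie in $\mathcal H$. Write (5) as $\mathbf y=\mathbf f+\mathbf u+\mathbf w$, where $\mathbf f$ collects the bias and the terms in $S$, $\mathbf u$ the remaining spikes, and $\mathbf w$ the remaining tube vectors. Set $\varepsilon=\|\mathbf w\|_\infty$, so that $|y_n-f_n|_\varepsilon\le|u_n|$.

By the triangle inequality, $\frac CN\|\mathbf u\|_1$ is at most the total weight in $\mathbf u$, and $C\nu\varepsilon$ is at most the total weight in $\mathbf w$. Therefore $R(\mathbf f,\varepsilon)\le\sum_i\alpha_i\le\Omega_D(\mathcal H)$. With $S\subseteq\mathcal H$ and (3), this gives

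$$\Omega_D(\mathcal H)\le\Omega_D(S)\le R(\mathbf f,\varepsilon)\le\Omega_D(\mathcal H)\le\Omega_P(\mathcal H)\le R(\mathbf f,\varepsilon).\qquad\square$$

To obtain the statements of RDB, let $\mathbf h_{\mathbf p}$ be the base learner's output for the weighting $\mathbf p$, and take $\mathcal H=\{\mathbf h_{\mathbf p}:\mathbf p\in\mathcal P\}$. Then (2) is their problem (11). This set is compact in both cases they list: when the learner has finitely many outputs, and when it is continuous in $\mathbf p$.

The equality $\Omega_D(\mathcal H)=\Omega_D(S)$ is their Corollary 4, with $N-1$ in place of $N$ and without the restriction $\nu<1$. The other equalities are the conclusion of their Corollary 6. Their closed-cone conditions are treated in Sections 4.2 and 5.2.

## 4. General Programs and Hypothesis Spaces

Nothing in this section is needed for Theorem 2. It shows that Lemma 1 also covers the more general settings that RDB mention.

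### 4.1. The Generic SILP

Let $B$ be a nonempty compact space, let $\mathbf a:B\to\mathbb R^m$ and $\beta:B\to\mathbb R$ be continuous, and let $\mathbf c\in\mathbb R^m$. For $T\subseteq B$ put

$$\Phi(T)=\sup\{\langle\mathbf c,\mathbf z\rangle:\ \langle\mathbf a(t),\mathbf z\rangle\le\beta(t)\ \text{ for all }t\in T\}.$$

Finitely many further constraints can be added to $B$ as isolated points. The following is the reduction theorem that RDB quote as their Theorem 3.

**Corollary 3 (Finite reduction).** *Suppose that $\Phi(B)<\infty$ and that any $m+1$ of the constraints can be satisfied strictly at a common point. Then there are $t_1,\dots,t_m\in B$ and $\mu_i\ge0$ with*

$$\mathbf c=\sum_i\mu_i\mathbf a(t_i),\qquad\Phi(B)=\Phi(\{t_1,\dots,t_m\})=\sum_i\mu_i\beta(t_i).$$

*Proof.* First suppose that some $\hat{\mathbf z}$ has $g(t):=\beta(t)-\langle\mathbf a(t),\hat{\mathbf z}\rangle>0$ for all $t$. In the variable $\mathbf p=\mathbf z-\hat{\mathbf z}$, the constraints read $\langle\mathbf a(t)/g(t),\mathbf p\rangle\le1$. Apply Lemma 1 to $\mathbf c$ and $K=\{\mathbf a(t)/g(t):t\in B\}\cup\{\mathbf 0\}$. It gives $\mathbf c=\sum_{i=1}^m\mu_i\mathbf a(t_i)$ with $\mu_i\ge0$ and $\sum_i\mu_ig(t_i)\le\Phi(B)-\langle\mathbf c,\hat{\mathbf z}\rangle$. Thus

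$$\Phi(B)\le\Phi(\{t_1,\dots,t_m\})\le\sum_i\mu_i\beta(t_i)\le\Phi(B).$$

If no such $\hat{\mathbf z}$ existed, then $\sup\{s:\langle\mathbf a(t),\mathbf z\rangle+s\le\beta(t)\text{ for all }t\}\le0$. This program in $m+1$ variables has the strictly feasible point $(\mathbf 0,\min\beta-1)$. By the first part, some $m+1$ of its constraints already force $s\le0$, contrary to the assumption. $\square$

### 4.2. Choice of Hypothesis Space

Compactness of $\mathcal H$ can be weakened to closedness of a convex hull. For sets closed under complementation, as RDB assume, it can be weakened no further. This is the regression form of the closedness criteria for uniform duality (cf. Goberna & López, 1998).

**Proposition 4 (Exact condition).** *Let $\pi\mathcal H$ be bounded, and put $G=\operatorname{conv}(\pi\mathcal H\cup\{\mathbf 0\})$.*

*(i) If $G$ is closed, the conclusion of Theorem 2 holds for all $\mathbf y$, $C$ and $\nu$.*

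*(ii) If $\mathcal H=-\mathcal H$ and $G$ is not closed, then for every $\nu$ there are $\mathbf y$ and $C$ such that $\Omega_D(S)>\Omega_D(\mathcal H)$ for all finite $S\subseteq\mathcal H$. In particular, no ensemble has cost $\Omega_D(\mathcal H)$.*

*Proof.* (i) Apply Lemma 1 to $\pi\mathbf y$ and the compact set $K=G\cup\pi\mathcal E$. Convex combinations of constraints are redundant, so again $v=\Omega_D(\mathcal H)$. Expand each element of $G$ that occurs as a convex combination of points of $\pi\mathcal H\cup\{\mathbf 0\}$, which preserves the total weight. While more than $N-1$ terms remain, they are dependent, and the step "free one term" removes one without raising the total weight. We arrive at (5), and the rest of the proof of Theorem 2 applies unchanged.

(ii) The set $G$ is convex and symmetric, so it contains a neighborhood of $\mathbf 0$ in its span $W\subseteq\mathbf 1^\perp$. Choose $C$ so large that the orthogonal projection of $\mathcal E$ onto $W$ lies in $G$, and choose $\mathbf y\in\overline G\setminus G$. Every $\mathbf p$ feasible for $\mathcal H$ satisfies $\langle\cdot,\mathbf p\rangle\le1$ on $\overline G$, so $\Omega_D(\mathcal H)\le1$.

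Suppose that $\Omega_D(S)\le1$ for a finite $S$. Then (5) holds with $S$ in place of $\mathcal H$. Projecting it onto $W$ expresses $\mathbf y$ as a nonnegative combination of points of $G$ with total weight at most $1$. Hence $\mathbf y\in G$, a contradiction. The last assertion follows from (3). $\square$

Part (i) covers the condition in Theorem 5 of RDB, that the convex cone generated by $\mathcal H\times\{1\}$ in $\mathbb R^{N+1}$ be closed. Indeed, its section at height $1$ is $\operatorname{conv}\mathcal H$, which is then closed. Also $\mathcal H$ is bounded, since otherwise the points $(\mathbf h,1)/\|\mathbf h\|_2$ would accumulate at a nonzero point of height $0$, which lies outside the cone. So $G=[0,1]\cdot\pi(\operatorname{conv}\mathcal H)$ is compact.

## 5. Two Toy Examples

### 5.1. The Number of Hypotheses

Let $\mathcal H=\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$, $\nu\le1$ and $C>N/\nu$, and let $\mathbf y$ have distinct entries. A residual $\mathbf r\ne\mathbf 0$ can be removed, and $\varepsilon$ reset to $0$, by adding hypotheses of total weight

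$$\|\mathbf r\|_1\le\sum_n|r_n|_\varepsilon+N\varepsilon<\frac CN\sum_n|r_n|_\varepsilon+C\nu\varepsilon.$$

So every optimal ensemble interpolates. The bias matches at most one target, and each other target needs its own hypothesis. The bound $N-1$ is therefore attained.

### 5.2. The Need for a Regularity Condition

Corollary 4 of RDB does not repeat the continuity assumption of the theory it quotes. Some such assumption has to be read into it.

Let $N=3$ and give the plane $\mathbf 1^\perp$ orthonormal coordinates. Let $\mathcal H$ consist of the points of this plane within distance $1$ of the segment $[-1,1]\times\{0\}$, except for the four points $(\pm1,\pm1)$. The removed points are extreme, so $\mathcal H$ is convex and symmetric. Thus $G=\mathcal H$, which is not closed.

An exact base learner exists nevertheless. For $\mathbf p=(q_1,q_2)$, a maximizer of $\langle\cdot,\mathbf p\rangle$ over $\mathcal H$ is

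$$\mathbf h_{\mathbf p}=\begin{cases}(\operatorname{sign}q_1,\,0)+\mathbf p/\|\mathbf p\|_2,&q_1\ne0,\\(0,\,\operatorname{sign}q_2),&q_1=0.\end{cases}$$

These outputs define the same dual problem as $\mathcal H$, because $\langle\mathbf h_{\mathbf p},\mathbf p\rangle\le1$ implies all the hypothesis constraints at $\mathbf p$. By Proposition 4(ii), for suitable $\mathbf y$ and $C$, no finite subproblem and no ensemble attains its value.

The outputs generate the whole plane, which is a closed cone. So the closedness condition in Corollary 6 of RDB must be imposed in $\mathbb R^{N+1}$, as in their Theorem 5, rather than in $\mathbb R^N$.

## 6. Conclusion

Once errors are counted as hypotheses, the dual optimal value is a weight budget sufficient to fit the targets exactly. The best fit with $N$ terms always has a term to spare, and a nonzero residual could be reduced by using that term. This one observation gives the existence, sparseness and duality statements of RDB, with the sharp bound $N-1$. The proof does not provide an algorithm, and we have not revisited the convergence of their column generation and barrier methods.
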